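# The Price of Non-stationary Interference: A Sharp 4/3 Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the average treatment effect in the model of Jia, Frazier, Kallus and Yu (2025), where $N$ individuals with rapidly mixing hidden states interfere for $T$ rounds through a known sequence of graphs. Their bound on the mean squared error (MSE) involves an average complexity of the graphs. We ask whether each graph can be charged only its true difficulty, the minimax MSE when that graph is held fixed. It cannot. We determine the worst-case loss over all non-adaptive designs and all estimators, up to powers of $(1+t_{\rm mix})\log NT$. If every graph has static MSE at most $x/(NT)$, where $1\le x\le\sqrt N$, then the sequence has MSE at most $N^{1/3}x^{4/3}/(NT)$. Alternating between two isomorphic graphs attains this bound. In particular, graphs that each allow the no-interference rate $1/(NT)$ can together force the rate $1/(N^{2/3}T)$, and never a worse one. We also show that random relabeling in each round makes the average two-hop degree determine the minimax rate, for all graphs whose maximum two-hop degree is comparable to the average and not too close to $N$.

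## 1 Introduction

When one individual's treatment affects another's outcome, the precision of an experiment depends on who interacts with whom. On ride-sharing and social platforms these interactions change during the experiment, while the effects of earlier interactions persist.

Jia et al. (2025) model this with a sequence of interference graphs and a hidden Markov chain for each individual. For their *vertical designs*, a truncated Horvitz–Thompson (HT) estimator has

$$
{\rm MSE}=O\Big(\frac{t_{\rm mix}\log NT}{NT}\cdot 2^{4{\rm CD}_{\max}}\cdot\overline{\rm CD}\Big),\tag{1}
$$

where ${\rm CD}_{\max}$ and $\overline{\rm CD}$ are the maximum and average cluster degrees. They interpret this as $1/(NT)$ times an average complexity of the graphs. They give no lower bound.

The most optimistic bound of this shape would charge each graph only what it costs when held fixed, under the best design and estimator for it. Changes in the graph would then be free. We show that such a bound is false, and we find the best bound that is true.

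### 1.1 Our Contributions

Let $\rho(\mathbf G)$ be $NT$ times the minimax MSE for a known sequence $\mathbf G=(G_1,\dots,G_T)$, over non-adaptive designs and arbitrary estimators. Let $\rho(G)$ be the same quantity when $G$ is held fixed, with the same horizon and mixing time. Tildes hide powers of $(1+t_{\rm mix})\log NT$.

1. **Two Easy Graphs Can Form a Hard Sequence.** We construct two isomorphic graphs, each with static MSE $\tilde O(1/(\sqrt NT))$. When they alternate, every procedure has worst-case MSE $\Omega(1/T)$, however large the population (Proposition 3.9).

2. **The 4/3 Law.** Every sequence satisfies
$$
\rho(\mathbf G)=\tilde O\Big(N^{1/3}\cdot\frac1T\sum_t\rho(G_t)^{4/3}\Big).
$$
Our example attains this at every level of static difficulty from $\tilde O(1)$ to $\tilde O(\sqrt N)$. Theorem 4.3 also gives the sharp bound under any degree constraint.

3. **Reshuffling Makes the Average Degree Tight.** Take any graphs whose average and maximum two-hop degrees are of order $D$, and relabel them at random in every round. If $N\ge(eD)^{1+C/t_{\rm mix}}$ and $T\ge C\log(eD)$ for a suitable constant $C$, then $\rho=\tilde\Theta(D)$ with high probability (Theorem 4.5). Without relabeling, $\rho$ can be $\tilde O(\sqrt D)$.

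### 1.2 Related Work

**Spatio-temporal Interference.** Hu and Wager (2022) analyze switchback experiments under geometric mixing, and Jia, Kallus and Yu (2023) add a static interference graph. Jia et al. (2025) let the graph change. Chen et al. (2026) optimize assignment covariance under a linear network–temporal model. These works analyze particular families of procedures. We know of no earlier comparison between the minimax risk of a sequence and those of its graphs.

**Minimax Theory for a Single Round.** Kandiros et al. (2024) introduced the conflict graph and a design that resolves conflicts by priority. Kandiros, Harshaw and Sävje (2026) prove minimax bounds. For the global effect under a second-moment constraint, they place $N$ times the risk between the square root of the average two-hop degree and the top eigenvalue of the two-hop graph. They also trade bias for variance by discarding vertices. Karwa and Airoldi (2026) treat bounded outcomes and general exposure mappings, and give an ordered-proposal design.

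Our Proposition 3.4 adapts these designs to space-time. Our Proposition 4.1 is a multi-round bound of the same square-root type. No argument that treats the rounds separately can give our separation, because all the graphs in our example are isomorphic.

**Techniques.** The Gaussian sign identity in Appendix D is the one used by Rietz (1974) and Nesterov (1998). Corollary 4.2 contains the 0/1 case of the argument for Littlewood's (1930) 4/3 inequality. Hidden chains that record an unbroken run of actions appear in the lower bound of Hu and Wager (2023). Appendix E combines a container argument in the style of Kleitman and Winston (1982) with the random overlays of Alon and Rödl (2005).

## 2 Formulation

We use the model of Jia et al. (2025).

- **Basics.** There are $N$ individuals and $T\ge2$ rounds. An assignment is a matrix $W\in\{0,1\}^{N\times T}$.
- **Interference Graphs.** The undirected graphs $G_1,\dots,G_T$ on $[N]$ are known in advance. The set $\mathcal N_t(i)$ consists of $i$ and its neighbors in $G_t$. We say that $i$ is *$a$-exposed* in round $t$ if $W_{jt}=a$ for all $j\in\mathcal N_t(i)$.
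- **States.** The hidden state $S_{it}$ moves to $S_{i,t+1}$ by an unknown kernel $P^w_{it}$, where $w=W_{\mathcal N_t(i),t}$. Initial laws do not depend on $W$. Given $W$, the chains of different individuals are independent.
- **Outcomes.** We observe $Y_{it}=\mu_{it}(S_{it},W_{\mathcal N_t(i),t})+\varepsilon_{it}$, where $\mu_{it}$ is unknown and takes values in $[0,1]$. The errors are independent of each other and of everything else, with mean zero and variance at most $\sigma^2$.

**Assumption 2.1 (Rapid Mixing).** For a known $t_{\rm mix}>0$ and $\lambda=e^{-1/t_{\rm mix}}$, all kernels and all distributions $f,f'$ satisfy
$$
d_{\rm TV}(fP^w_{it},f'P^w_{it})\le\lambda\, d_{\rm TV}(f,f').
$$

Independence and mixing are stated here as in Assumptions 3 and 4 of Jia, Kallus and Yu (2023). The corresponding display in Jia et al. (2025) has an $\ell_1$ norm on the right, but their proofs use the form above.

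An *instance* is a choice of state space, initial laws, kernels, outcome functions and error laws obeying these conditions. Its average treatment effect is
$$
\Delta=\frac1{NT}\sum_{i,t}\big(\mathbb E[Y_{it}\mid W\equiv1]-\mathbb E[Y_{it}\mid W\equiv0]\big).
$$
A *procedure* draws $W$ before the experiment. It then computes $\widehat\Delta$ from $W$, the outcomes and its own random choices.

**Definition 2.2 (Design Effect).** For a sequence $\mathbf G$ and a single graph $G$, set
$$
\rho(\mathbf G)=NT\cdot\inf_{\text{procedures}}\ \sup_{\text{instances}}\mathbb E(\widehat\Delta-\Delta)^2,
\qquad \rho(G)=\rho(G,\dots,G).
$$

Thus $\rho(G)$ already includes the cost of carryover and of time-varying outcomes. Any gap between the two quantities is due to changes in the graph.

Logarithms are natural, and $\lesssim$ hides constants depending only on $\sigma$. We put
$$
r=\lceil(1+t_{\rm mix})\log(eNT)\rceil,\qquad \ell=\min\{r,T\}.
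$$

## 3 Preliminaries

We give the basic tools for upper and lower bounds, and then the example.

### 3.1 Design and Estimator

Split the rounds into blocks $J_1,J_2,\dots$ of length $r$, the last possibly shorter, and put $J_0=\emptyset$. A *unit* is a pair $u=(i,m)$ with $m\ge1$. Its *window* is $J_{m-1}\cup J_m$, and its outcome is $Y_u=\sum_{t\in J_m}Y_{it}$.

**Definition 3.1 (HT Weights).** Let $\mathcal K$ be a set of units. *HT weights* are random variables $h^a_u\ge0$, for $u=(i,m)\in\mathcal K$ and $a\in\{0,1\}$, generated by the design. We require that $\mathbb Eh_u^a=1$, and that $h_u^a=0$ unless $i$ is $a$-exposed throughout the window of $u$. The estimator is
$$
\widehat\Delta=\frac1{NT}\sum_{u\in\mathcal K}(h^1_u-h^0_u)Y_u .
$$

**Lemma 3.2 (From Weights to MSE).** Suppose ${\rm Var}(\sum_u y_uh^a_u)\le\Lambda$ for both arms and all $y\in[0,1]^{\mathcal K}$. If $n_0$ units lie outside $\mathcal K$, then on every instance
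$$
(NT)^2\,\mathbb E(\widehat\Delta-\Delta)^2\lesssim r\ell(\Lambda+|\mathcal K|)+\ell^2n_0^2 .
$$

The proof is in Appendix A.

### 3.2 Conflicts and Conflict Degree

**Definition 3.3 (Conflict).** Individuals $i,j$ *conflict* in $G_t$ if $\mathcal N_t(i)\cap\mathcal N_t(j)\ne\emptyset$. Let $\Gamma_t(i)$ be the set of individuals that conflict with $i$, including $i$. Its size is the *conflict degree*, or two-hop degree, of $i$. For $U\subseteq[N]$, let $e(G,U)$ count the ordered conflicting pairs of $G$ with both members outside $U$.

Two conflicting individuals cannot be exposed to opposite arms in the same round.

**Proposition 3.4 (Bounding MSE Using Conflicts).** For any $U_1,\dots,U_T\subseteq[N]$,
$$
\rho(\mathbf G)\lesssim\frac{r^2}{NT}\sum_t\big(e(G_t,U_t)+T|U_t|^2\big).
$$

This is also proved in Appendix A.

**Remark 3.5.** Taking $U_t=\emptyset$ gives $\rho(\mathbf G)\lesssim r^2\bar D$, where $\bar D$ is the conflict degree averaged over individuals and rounds. Conflicting individuals both touch the spatial block of a common neighbor, so $\bar D\le\overline{\rm CD}$ for every vertical design. Hence a change of design replaces the exponential factor in (1) by $O(r)$.

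### 3.3 Conflicts Across Rounds

A hidden state can remember whether an individual was exposed in several consecutive rounds. Conflicts from different rounds therefore accumulate.

**Definition 3.6 (Bottleneck).** An *$(n,k,s)$-bottleneck* consists of an interval $I$ of $k\ge2$ rounds and sets $P_1,P_0$ of $n$ individuals each, with the following property. For every assignment there is an arm $a$ such that at most $s$ members of $P_a$ are $a$-exposed throughout $I$. Bottlenecks are *disjoint* if their sets $(P_1\cup P_0)\times I$ are disjoint.

**Lemma 3.7 (Bottleneck Bound).** If $\mathbf G$ has $K$ disjoint $(n,k,s)$-bottlenecks, then, with the convention $1/0=\infty$,
$$
\rho(\mathbf G)\ge\frac{Kn^2}{8NT}\min\Big\{\lambda^{2(k-2)},\frac1{2s}\Big\}.
$$

The proof is in Appendix B.

### 3.4 Illustration: Riders and Drivers

Let $q\ge1$ be a power of two and let $\mathbb V$ be the vector space over $\mathbb F_2$ with $q$ elements. Let $\mathcal A$ be the set of the $2q$ affine functions $\mathbb V\to\mathbb F_2$.

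**Definition 3.8 (Rider–Driver Graphs).** There are three groups of $2q^2$ individuals:

- *row riders* $(\alpha,\varphi)\in\mathbb V\times\mathcal A$;
- *column riders* $(\beta,\psi)\in\mathbb V\times\mathcal A$;
- *drivers* $(\alpha,\beta,b)\in\mathbb V\times\mathbb V\times\mathbb F_2$.

For $\gamma\in\mathbb F_2$, the graph $G^\gamma$ joins driver $(\alpha,\beta,b)$ to the row riders $(\alpha,\varphi)$ with $\varphi(\beta)=b$, and to the column riders $(\beta,\psi)$ with $\psi(\alpha)=b+\gamma$.

Every neighborhood has at most $2q+1$ members. The graphs are isomorphic, since $G^1$ arises from $G^0$ when each column rider $(\beta,\psi)$ trades places with $(\beta,\psi+1)$. The example therefore fits the moving-points setting of Jia et al. (2025), with graph distance truncated at two as the metric and interference range one.

**Proposition 3.9 (Easy Separately, Hard Together).** Take $M\ge0$ disjoint copies of this construction, and add isolated individuals to reach $N\ge6Mq^2$. The resulting graphs satisfy
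$$
\rho(G^0)=\rho(G^1)\lesssim r\Big(1+\frac{Mq^3}N\Big),
\qquad
\rho(G^0,G^1,G^0,\dots)\ge\frac{Mq^4}{6N}.
$$

*Proof of the lower bound.* In one copy, take any row rider $(\alpha,\varphi)$ and any column rider $(\beta,\psi)$. They share the driver $(\alpha,\beta,\varphi(\beta))$ in $G^\gamma$ for $\gamma=\varphi(\beta)+\psi(\alpha)$. So they conflict in one of any two consecutive rounds.

Consequently, if some row rider is 1-exposed in both rounds, no column rider is 0-exposed in both. This is a $(2q^2,2,0)$-bottleneck. There are $M\lfloor T/2\rfloor\ge MT/3$ disjoint ones, and Lemma 3.7 applies. ∎

The upper bound is proved in Appendix C. The design gives driver $(\alpha,\beta,b)$ the arm $b+\Phi(\alpha,\beta)$, where $\Phi$ is random and affine in each argument. For each arm, exactly one rider in every row and column then has all its drivers on that arm. The riders selected in different rows are pairwise independent, and likewise for columns. Between blocks, $\Phi$ receives a random rank-one update. Each row or column keeps its riders with probability at least one half, which allows their states to mix.

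With $M=1$ and $N=6q^2$, either graph alone allows MSE $O(r/(\sqrt NT))$, while alternation forces MSE at least $1/(216T)$. Even one change of graph creates a bottleneck and forces MSE at least $1/(72T^2)$. For fixed $T$ and $t_{\rm mix}$, a single change thus destroys uniform consistency as $N\to\infty$.

## 4 Main Result: The Price of a Changing Graph

We first show that a small static design effect limits the number of conflicts. We then deduce that the example is extremal.

### 4.1 Conflicts in an Easy Graph

**Proposition 4.1 (Static Lower Bound).** Let $G$ be any graph and $V=N\rho(G)$. Then $V\ge N/(4\pi)$, and there is a set $U\subseteq[N]$ with
$$
|U|\le14\sqrt{V/T}\qquad\text{and}\qquad\sum_{i\notin U}\sqrt{D_i}\le28V,
$$
where $D_i$ counts the individuals outside $U$ that conflict with $i$.

The proof is in Appendix D. The set $U$ accounts for individuals that a biased estimator may ignore. Its bound shrinks with $T$ because bias accumulates across rounds, and this offsets the factor $T$ in Proposition 3.4.

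**Corollary 4.2 (Easy Graphs Have Few Conflicts).** If all neighborhoods of $G$ have size at most $d$, this set satisfies
$$
e(G,U)+T|U|^2\lesssim\min\{V^{4/3},\,dV\}.
$$

*Proof.* Put $Q=\sum_{i\notin U}\sqrt{D_i}$. Since $D_i\le d^2$, we have $e(G,U)=\sum_{i\notin U}D_i\le dQ$.

Call $i\notin U$ *heavy* if $\sqrt{D_i}>Q^{1/3}$, and *light* otherwise. There are at most $Q^{2/3}$ heavy individuals, hence at most $Q^{4/3}$ ordered pairs of them. The conflicting pairs with a light member number at most $2\sum_{i\text{ light}}D_i\le2Q^{4/3}$. Thus $e(G,U)\le3Q^{4/3}$.

Finally, $Q\le28V$, $T|U|^2\le196V$ and $V\ge1/(4\pi)$. ∎

### 4.2 Main Result

**Theorem 4.3 (The 4/3 Law).** Let $N,d\ge1$, $T\ge2$ and $t_{\rm mix}>0$. Consider graphs whose neighborhoods have size at most $d$, and put
$$
\Psi(x)=\min\{N^{1/3}x^{4/3},\ dx,\ d^2,\ N\}.
$$

**(a)** Every sequence of such graphs satisfies
$$
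\rho(\mathbf G)\lesssim r^2\cdot\frac1T\sum_{t=1}^T\Psi(\rho(G_t)).
$$

**(b)** For every $x\ge1$ there are two isomorphic such graphs $G,G'$ with
$$
\rho(G)=\rho(G')\lesssim rx\qquad\text{and}\qquad\rho(G,G',G,\dots)\gtrsim\Psi(x).
$$

*Proof.* (a) For each $t$, choose the better of $U_t=\emptyset$ and the set in Corollary 4.2. The empty set gives $e(G_t,\emptyset)\le N\min\{d^2,N\}$. Hence
$$
e(G_t,U_t)+T|U_t|^2\lesssim N\,\Psi(\rho(G_t)),
$$
and Proposition 3.4 gives the claim.

(b) Put $y=\min\{x,d,\sqrt N\}$ and $q_0=\min\{d,(Ny)^{1/3}\}$. Then $y\le q_0$, and
$$
yq_0=\min\{dx,\ d^2,\ d\sqrt N,\ N^{1/3}x^{4/3},\ N^{1/3}d^{4/3},\ N\}=\Psi(x).
$$
The last equality holds because the third and fifth terms are weighted geometric means of $d^2$ and $N$.

If $q_0<6$, then $\Psi(x)<36$. The edgeless graph suffices, by Proposition 3.9 with $M=0$ and Proposition 4.1.

Otherwise, let $q$ be the power of two in $(q_0/12,q_0/6]$, and let $M=\lfloor Ny/q_0^3\rfloor\ge1$. Then $6Mq^2\le Ny/q_0\le N$ and $2q+1\le d$, so Proposition 3.9 applies. Since $Mq^3/N\le y\le x$ and $Mq^4/N\gtrsim yq_0$, it gives both claims. ∎

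**Remark 4.4.** For $x\ge Cr$, with $C$ a large enough constant, the theorem gives
$$
r^{-4/3}\,\Psi(x)\ \lesssim\ \max\{\rho(\mathbf G):\rho(G_t)\le x\text{ for all }t\}\ \lesssim\ r^2\,\Psi(x).
$$
With no degree constraint ($d=N$), the rates are as follows, up to powers of $r$.

| MSE of each graph held fixed | MSE of the worst sequence |
|---|---|
| $1/(NT)$ | $1/(N^{2/3}T)$ |
| $x/(NT)$, for $1\le x\le\sqrt N$ | $x^{4/3}/(N^{2/3}T)$ |
| $1/(\sqrt N\,T)$ | $1/T$ |

Since $\Psi(x)\le\min\{d,\sqrt N\}\,x$, with equality at $x=\min\{d,\sqrt N\}$, the largest factor lost to a changing graph is $\tilde\Theta(\min\{d,\sqrt N\})$. We do not determine the optimal power of $r$.

### 4.3 Random Reshuffling

The static design in our example exploits a special arrangement of the conflicts. Under the degree conditions below, random relabeling removes every such advantage, even when the experimenter knows the labels in advance.

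**Theorem 4.5 (Reshuffling Makes the Average Degree Tight).** Let $D,\kappa\ge1$. Suppose each $G_t$ has average conflict degree at least $D$ and maximum conflict degree at most $\kappa D$. Put $L=\log(eD)$ and $k=\lceil4\kappa L\rceil$, and assume $T\ge k$. Relabel the graphs by independent uniform permutations $\pi_t$. With probability at least $1-N^{-8}$,
$$
\frac{\min\{D,\ N(eD)^{-8\kappa/t_{\rm mix}}\}}{\kappa^2L^3}\ \lesssim\ \rho(\pi_1G_1,\dots,\pi_TG_T)\ \lesssim\ r^2\kappa D .
$$
In particular, for bounded $\kappa$ and $N\ge(eD)^{1+8\kappa/t_{\rm mix}}$, the minimax MSE is $\tilde\Theta(D/(NT))$.

*Proof.* The upper bound follows from Remark 3.5.

Let $s=6kLN/D$. By Lemma E.1, any given $k$ consecutive rounds form an $(N,k,s)$-bottleneck, except with probability $(eN)^{-8}$. Take $\lfloor T/k\rfloor$ disjoint intervals of length $k$. By Markov's inequality, with probability at least $1-N^{-8}$, at least half of them are bottlenecks.

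Apply Lemma 3.7 with $K\ge T/(4k)$, using $k\le5\kappa L$ and $\lambda^{2(k-2)}\ge(eD)^{-8\kappa/t_{\rm mix}}$. ∎

The relabeling cannot be dropped. For $q\ge2$, a population filled with copies of $G^0$ meets the degree conditions with $D=2q^2/3$ and $\kappa=9$. Held fixed, its design effect is $O(r\sqrt D)$.

## A Bias and Variance Analysis

### A.1 Proof of Lemma 3.2

Fix an arm $a$. Write $h_u=h_u^a$ and $m_u=\mathbb E[Y_u\mid W\equiv a]\in[0,\ell]$. The error in this arm's total is
$$
\sum_{u\in\mathcal K}(h_u-1)m_u+\sum_{u\in\mathcal K}h_u\big(\mathbb E[Y_u\mid W]-m_u\big)+\sum_{u\in\mathcal K}h_u\big(Y_u-\mathbb E[Y_u\mid W]\big)-\sum_{u\notin\mathcal K}m_u .
$$
The first term has second moment at most $\ell^2\Lambda$. The last has square at most $\ell^2n_0^2$.

For the second term, suppose $h_u>0$. In the first block, $\mathbb E[Y_u\mid W]=m_u$. In a later block, the individual has used the all-$a$ kernels for at least $r$ transitions, so $|\mathbb E[Y_u\mid W]-m_u|\le\ell\lambda^r$. Since $\lambda^{2r}|\mathcal K|\le\lambda^{2r}NT\le1$, this term has second moment at most
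$$
\ell^2\lambda^{2r}(\Lambda+|\mathcal K|^2)\le\ell^2(\Lambda+|\mathcal K|).
$$

For the third term, condition on the design's random choices. Individuals are then independent, and rapid mixing gives
$$
|{\rm Cov}(Y_{it},Y_{it'}\mid W)|\le\lambda^{|t-t'|}+\sigma^2\mathbf 1(t=t').
$$
The covariance matrix has absolute row sums at most $1+2t_{\rm mix}+\sigma^2\lesssim r$. So the third term has second moment $\lesssim r\ell\sum_u\mathbb Eh_u^2$. Averaging the hypothesis over uniform $y\in\{0,1\}^{\mathcal K}$ gives $\sum_u{\rm Var}(h_u)\le4\Lambda$, and hence $\sum_u\mathbb Eh_u^2\le4\Lambda+|\mathcal K|$.

Combining the four terms and the two arms proves the lemma. ∎

### A.2 Proof of Proposition 3.4

Let $\mathcal K$ consist of the units $(i,m)$ with $i\notin U_t$ for every $t$ in their window. Each round lies in at most two windows, so
$$
n_0^2\le\Big(2\sum_t|U_t|\Big)^2\le4T\sum_t|U_t|^2 .
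$$

Two units of $\mathcal K$ *clash* if their individuals conflict in a round common to both windows. Let $c_u\ge1$ count the units that clash with $u$, including $u$. Then
$$
|\mathcal K|\le\sum_uc_u\le4\sum_te(G_t,U_t).
$$
Order the units by decreasing $c_u$, breaking ties arbitrarily. Let $\mathcal P_u$ be the set of earlier units that clash with $u$. With $p_u=1/(2c_u)$, we have $\sum_{v\in\mathcal P_u}p_v\le1/2$.

Each unit independently draws $Z_u\sim{\rm Ber}(p_u)$ and a uniform arm $A_u$. Accept $u$ if $Z_u=1$ and $Z_v=0$ for all $v\in\mathcal P_u$. Distinct accepted units do not clash, so we can expose each to its arm throughout its window. Set all other entries of $W$ to zero. The variables
$$
h^a_u=\frac{2Z_u\mathbf 1(A_u=a)}{p_u}\prod_{v\in\mathcal P_u}\frac{1-Z_v}{1-p_v}
$$
are HT weights. For a fixed arm, their covariances are of three kinds.

- Since $h_u^a\le8c_u$, its variance is at most $8c_u$.
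- Distinct clashing units have covariance $-1$.
- If $u,u'$ do not clash, their covariance is $\prod_{v\in\mathcal P_u\cap\mathcal P_{u'}}(1-p_v)^{-1}-1$. This lies between $0$ and $2\sum_{v\in\mathcal P_u\cap\mathcal P_{u'}}p_v$. These covariances sum to at most $2\sum_vp_vc_v^2=\sum_vc_v$.

We may therefore take $\Lambda=10\sum_uc_u$ in Lemma 3.2, which gives the result. ∎

## B Proof of the Bottleneck Bound (Lemma 3.7)

Let $\delta>0$ satisfy $\delta^2=\min\{\lambda^{2(k-2)},1/(2s)\}$. Draw independent uniform signs $\theta_1,\theta_0$ for each bottleneck. We build an instance from these signs, with zero external errors.

A state is a pair $(z,\omega)$, where $z\in\{0,1,*\}$ and $\omega$ is a fair bit drawn afresh at every transition. For $i\in P_1\cup P_0$, the rounds of $I$ act as follows.

- **First round.** If $i\in P_a$ is $a$-exposed, the next value of $z$ is $a$ with probability $\delta/\lambda^{k-2}$. In all other cases it is $*$.
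- **Middle $k-2$ rounds.** If $z=a$ and $i$ is $a$-exposed, then $z$ remains $a$ with probability $\lambda$. In all other cases it becomes $*$.
- **Last round.** If $z=a$ and $i$ is $a$-exposed, the outcome is $(1+\theta_a)/2$. Otherwise it is $\omega$.

All other outcomes are zero, and all other transitions set $z=*$. In a middle round, every row of the kernel dominates $1-\lambda$ times the law of $(*,\omega)$. The remaining kernels ignore the current state. Hence Assumption 2.1 holds.

Given the assignment and the signs, the last-round outcomes are independent bits. Such a bit has mean $(1+\delta\theta_a)/2$ if $i\in P_a$ is $a$-exposed throughout $I$, and mean $1/2$ otherwise. In particular,
$$
NT\Delta=\frac{n\delta}2\sum_{\text{bottlenecks}}(\theta_1-\theta_0).
$$

Fix the procedure's random choices. The likelihood factors over the signs, so they are independent under the posterior. In each bottleneck, one sign $\theta$ affects at most $s$ observed bits. Let $p_+,p_-$ be the laws of these bits under $\theta=\pm1$. By Cauchy–Schwarz,
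$$
\mathbb E\,{\rm Var}(\theta\mid Y)=\sum\frac{2p_+p_-}{p_++p_-}\ge\Big(\sum\sqrt{p_+p_-}\Big)^2\ge(1-\delta^2)^{\lfloor s\rfloor}\ge\frac12,
$$
where the sums run over the values of the bits and an empty product is one. The Bayes risk for $NT\Delta$ is therefore at least $Kn^2\delta^2/8$. ∎

## C The Static Design in Proposition 3.9

By isomorphism it suffices to treat $G^0$. We first consider one copy. Let $B=\lceil T/r\rceil\le2T/\ell$ be the number of blocks.

**The design.** Let $\Phi_0(\alpha,\beta)=(1,\alpha)^\top R\,(1,\beta)$, where $R$ is a uniform matrix over $\mathbb F_2$. For $m\ge1$, draw independent uniform $f_m,g_m\in\mathcal A$ and set
$$
\Phi_m(\alpha,\beta)=\Phi_{m-1}(\alpha,\beta)+f_m(\alpha)g_m(\beta).
$$
Also draw independent fair bits $\xi_{m,\alpha},\eta_{m,\beta}$ for $m\ge0$. In block $m$, riders in row $\alpha$ receive $\xi_{m,\alpha}$, and riders in column $\beta$ receive $\eta_{m,\beta}$. Driver $(\alpha,\beta,b)$ receives $b+\Phi_m(\alpha,\beta)$.

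**The weights.** Fix an arm $a$ and a block $m$. Give row rider $(\alpha,\varphi)$ weight $16q$ on the event
$$
\xi_{m-1,\alpha}=\xi_{m,\alpha}=a,\qquad\Phi_{m-1}(\alpha,\cdot)=\varphi+a,\qquad f_m(\alpha)=0,
$$
and weight zero otherwise. Treat column riders symmetrically, using $\eta$ and $g_m$. Give driver $(\alpha,\beta,b)$ weight $64$ on the event
$$
\xi_{m-1,\alpha}=\xi_{m,\alpha}=\eta_{m-1,\beta}=\eta_{m,\beta}=a,\qquad\Phi_{m-1}(\alpha,\beta)=b+a,\qquad f_m(\alpha)=0,
$$
and weight zero otherwise. Each event implies $a$-exposure in blocks $m-1$ and $m$. The events have probabilities $1/(16q)$ and $1/64$, so these are HT weights.

We use two facts.

**(i) Different rows.** Let $\alpha\ne\alpha'$, and let $m,m'$ be any blocks. The vectors $(1,\alpha)$ and $(1,\alpha')$ are linearly independent. Hence, given all the $f_j$ and $g_j$, the functions $\Phi_{m-1}(\alpha,\cdot)$ and $\Phi_{m'-1}(\alpha',\cdot)$ are independent and uniform on $\mathcal A$. Also, $f_m(\alpha)$ and $f_{m'}(\alpha')$ are independent fair bits.

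**(ii) Distant blocks.** Let $m'\ge m+2$. Condition on all variables of index at most $m$ and on $f_{m+1},\dots,f_{m'-1}$. If one of these functions equals $1$ at $\alpha$, then $\Phi_{m'-1}(\alpha,\cdot)$ contains a fresh uniform summand $g_j$ and is uniform. In that case the block-$m'$ weights of the riders and drivers in row $\alpha$ have their unconditional law. The remaining case has probability $2^{-(m'-m-1)}$, independently of the variables of index at most $m$.

**The variance.** Fix coefficients $y_u\in[0,1]$. Let $H_{\alpha,m}$ be the sum of $y_uh_u^a$ over the riders of row $\alpha$ in block $m$. At most one of these weights is nonzero, so $0\le H_{\alpha,m}\le16q$. By (i), different rows are uncorrelated. By (ii), and trivially when $|m-m'|\le1$,
$$
|{\rm Cov}(H_{\alpha,m},H_{\alpha,m'})|\le(16q)^2\,2^{1-|m-m'|}.
$$
The row riders therefore contribute variance $O(q^3B)$. By symmetry, so do the column riders.

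For drivers, (i) shows that weights are uncorrelated when $\alpha\ne\alpha'$ and $\beta\ne\beta'$. There are $O(q^3)$ other pairs of drivers. By (ii), each has covariance at most $64^2\,2^{1-|m-m'|}$ in absolute value. The drivers thus also contribute $O(q^3B)$. The variance of the sum of the three groups is at most three times the sum of their variances.

Run the design independently on the $M$ copies. Give each isolated individual a fresh fair arm for each $m\ge0$, with weight $4$ when its arms for $m-1$ and $m$ both equal $a$. Then $\Lambda\lesssim(Mq^3+N)B$ and $|\mathcal K|=NB$. Lemma 3.2 gives
$$
(NT)^2\,{\rm MSE}\lesssim r\ell B(Mq^3+N)\lesssim rT(Mq^3+N).\qquad∎
$$

## D Proof of the Static Lower Bound (Proposition 4.1)

Index vectors by $\{0,1\}\times[N]$. Call a vector $z$ *feasible* if $z_{1i}z_{0j}=0$ whenever $i$ and $j$ conflict. Let $\mathcal C$ be the set of pairs $(\Sigma,y)$ in which $\Sigma$ is positive semidefinite with diagonal entries at most one and $y\in[-1,1]^{2N}$. This set is compact and convex.

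### D.1 From Arbitrary Estimators to Feasible Weights

**Lemma D.1.** For each $(\Sigma,y)\in\mathcal C$, there is a random feasible vector $z$, taking finitely many values, with
$$
\mathbb E\big[(\mathbf 1-z)^\top\Sigma(\mathbf 1-z)\big]+T\big(\mathbb E\langle\mathbf 1-z,y\rangle\big)^2\le4\pi V .
$$

*Proof.* Draw independent $\xi_1,\dots,\xi_T\sim N(0,\Sigma)$ and $\zeta\sim N(0,1)$. Put
$$
g_t=(\xi_t+\zeta y)/\sqrt2+\eta_t,
$$
where the coordinates of the $\eta_t$ are further independent centered Gaussians that bring every variance up to one.

Consider the instance with one state and no external errors, with the following outcomes. The outcome of $i$ in round $t$ is $(1+{\rm sgn}\,g_{t,1i})/2$ when $i$ is 1-exposed, $(1-{\rm sgn}\,g_{t,0i})/2$ when $i$ is 0-exposed, and $1/2$ otherwise. Then
$$
NT\Delta=\frac12\sum_{t,a,i}{\rm sgn}\,g_{t,ai}.
$$

Fix a procedure's random choices, with assignment $w$. The estimate is a function of the *observed* coordinates, meaning those $g_{t,ai}$ for which $i$ is $a$-exposed in round $t$. We may assume that it lies in $[-1,1]$.

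Regress $\sum_t\langle\mathbf 1,g_t\rangle$ on the observed coordinates. The residual is $Z=\sum_t\langle\mathbf 1-z_t,g_t\rangle$, where each $z_t$ is supported on observed coordinates and is therefore feasible. Let $v(w)=\mathbb EZ^2$.

The residual is independent of the observed coordinates, so $\mathbb E[Z\widehat\Delta]=0$. For a standard Gaussian $g$ that is jointly Gaussian with $Z$, we have $\mathbb E[Z\,{\rm sgn}\,g]=\sqrt{2/\pi}\,\mathbb E[Zg]$. Consequently
$$
\mathbb E\big[Z\cdot NT(\Delta-\widehat\Delta)\big]=\frac{v(w)}{\sqrt{2\pi}} .
$$
Cauchy–Schwarz gives $(NT)^2\,\mathbb E(\widehat\Delta-\Delta)^2\ge v(w)/(2\pi)$.

This holds for every procedure, and the minimax risk for $NT\Delta$ is $TV$. So some assignment has $v(w)\le2\pi TV$. For that assignment,
$$
\sum_t(\mathbf 1-z_t)^\top\Sigma(\mathbf 1-z_t)+\Big(\sum_t\langle\mathbf 1-z_t,y\rangle\Big)^2\le2v(w)\le4\pi TV .
$$
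Let $z=z_t$ for a uniformly random $t$. ∎

Every feasible $z$ has $\|\mathbf 1-z\|^2\ge N$, because each individual conflicts with itself. Taking $\Sigma$ to be the identity therefore gives $V\ge N/(4\pi)$.

### D.2 One Distribution for All Priors

For a finitely supported law $\nu$ on feasible vectors, define
$$
F(\nu;\Sigma,y)=\mathbb E_\nu\Big[(\mathbf 1-z)^\top\Sigma(\mathbf 1-z)+2\sqrt{TV}\,\langle\mathbf 1-z,y\rangle\Big].
$$
Since $2\sqrt{TV}\,x\le Tx^2+V$, Lemma D.1 gives $\max_{\mathcal C}\inf_\nu F\le(4\pi+1)V<14V$.

We use the following case of Sion's (1958) minimax theorem. For a function that is affine in each of two finite-dimensional arguments, the infimum over a convex set and the maximum over a compact convex set can be exchanged. It applies here because $F$ depends on $\nu$ only through its first two moments.

Hence a single $\nu$ satisfies $F(\nu;\Sigma,y)\le14V$ on all of $\mathcal C$. Let $\bar z$ and $C$ be its mean and covariance matrix. Taking first $\Sigma=0$ and then $y=0$ gives
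$$
\|\mathbf 1-\bar z\|_1\le7\sqrt{V/T},\qquad{\rm tr}(\Sigma C)\le14V\quad\text{whenever }(\Sigma,0)\in\mathcal C .\tag{2}
$$

### D.3 Counting Conflicts

Let $U=\{i:\min(\bar z_{1i},\bar z_{0i})<1/2\}$. By (2), $|U|\le14\sqrt{V/T}$. If $i,j\notin U$ conflict, feasibility gives
$$
C_{1i,0j}=-\bar z_{1i}\bar z_{0j}\le-\tfrac14 .
$$

Let $\mathbf e_1,\dots,\mathbf e_N$ be orthonormal, and write $\Gamma(i)$ for the conflict set of $i$ in $G$. For $i\notin U$, define the unit vectors
$$
\mathbf v_{0i}=\mathbf e_i,\qquad\mathbf v_{1i}=-\frac1{\sqrt{D_i}}\sum_{j\in\Gamma(i)\setminus U}\mathbf e_j .
$$
For $i\in U$, let both vectors be zero. Let $\Sigma$ be the Gram matrix of these $2N$ vectors.

The two same-arm blocks contribute nonnegatively to ${\rm tr}(\Sigma C)$, since the diagonal blocks of $\Sigma$ and $C$ are positive semidefinite. Each of the two cross-arm blocks contributes at least $\frac14\sum_{i\notin U}\sqrt{D_i}$. By (2), $\sum_{i\notin U}\sqrt{D_i}\le28V$. ∎

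## E Bottlenecks From Random Relabeling

**Lemma E.1.** Let $G_1,\dots,G_k$ and $D,\kappa,L,k$ be as in Theorem 4.5, and put $s=6kLN/D$. With probability at least $1-(eN)^{-8}$, the following holds for all $A,B\subseteq[N]$. If no member of $A$ conflicts with a member of $B$ in any of $\pi_1G_1,\dots,\pi_kG_k$, then $\min\{|A|,|B|\}\le s$.

Taking $A$ and $B$ to be the individuals exposed throughout to arms 1 and 0 shows that these rounds form an $(N,k,s)$-bottleneck.

*Proof.* We first work in $G_t$ before relabeling. For $F\subseteq[N]$, put
$$
B_t(F)=[N]\setminus\bigcup_{i\in F}\Gamma_t(i),\qquad A_t(F)=\{i:|\Gamma_t(i)\cap B_t(F)|<D/2\}.
$$

**Every conflict-free pair is covered.** Suppose $G_t$ has no conflicts between $A$ and $B$. Start from $F=\emptyset$, and add members of $A\setminus A_t(F)$ one at a time while any exist. Each step removes at least $D/2$ individuals from $B_t(F)$. The process therefore ends with $|F|\le2N/D$ and $A\subseteq A_t(F)$. Since $F\subseteq A$, we also have $B\subseteq B_t(F)$.

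The number of sets $F$ of size at most $2N/D$ is at most
$$
D^{2N/D}\sum_{F\subseteq[N]}D^{-|F|}=D^{2N/D}(1+1/D)^N\le e^{(2L-1)N/D}.
$$

**The covering sets cannot both be nearly everything.** At most $ND/2$ conflicting pairs lie in $A_t(F)\times B_t(F)$, so at least $ND/2$ lie outside it. The maximum degree condition gives
$$
(2N-|A_t(F)|-|B_t(F)|)\,\kappa D\ge ND/2 .
$$
Using $x\le e^{x-1}$, we obtain
$$
\frac{|A_t(F)|}N\cdot\frac{|B_t(F)|}N\le e^{-1/(2\kappa)} .
$$

**Random intersections are small.** Fix $F_1,\dots,F_k$. By the last display, one of the families $(A_t(F_t))_t$ and $(B_t(F_t))_t$ has product of densities $p\le e^{-k/(4\kappa)}\le1/D$. Let $X$ be the size of the intersection of that family after relabeling. A fixed set $S$ lies in the intersection with probability at most $p^{|S|}$. Summing over $S$ gives
$$
\mathbb E\,2^X\le(1+p)^N\le e^{N/D}.
$$

By Markov's inequality and a union bound, the probability that $X>s$ for some $F_1,\dots,F_k$ of size at most $2N/D$ is at most
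$$
e^{(k(2L-1)+1)N/D}\,2^{-s}\le e^{-2kLN/D}\le(eN)^{-8}.
$$
The last step uses $k\ge4$ and $LN/D\ge\log(eN)$, which holds for $1\le D\le N$.

Outside this event, take $A,B$ as in the lemma and apply the covering step to $(\pi_t^{-1}A,\pi_t^{-1}B)$ for each $t$. Then $A$ or $B$ lies in an intersection of size at most $s$. ∎
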